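# Tight VC-dimension Bounds for Rule Lists with Random Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Rule lists are a standard interpretable classifier, and their VC-dimension governs how much data is needed to train them. For lists of $k$ single-feature rules over $d$ binary features, Pellegrina and Vandin placed it between about $k\log_2(d/k)$ and $k\log_2 d$, and left the gap open. This gap is the information carried by the order of the rules.

We prove that, for all $k\le d$, the VC-dimension is
$$k\log_2(d/k)+k\log_2\min\{k,\ \log_2(2d/k)\}\pm O(k),$$
and we obtain the corresponding formula for conjunctions of any fixed length. Neither of the previous bounds is tight in general. The main step is a lower bound, given by a random dataset on which reordering the rules produces about as many new labelings as counting allows. We also determine how the VC-dimension grows with the number of label alternations, and we find the second-order term in the VC-dimension of $k$-sparse linear classifiers for $k\ge\log_2(2d/k)$.

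## 1 Introduction

When a prediction affects a person, it is often required to come from a model that a person can read. Rule lists [10] meet this requirement: they scan a short sequence of conditions and return the label attached to the first one that holds.

Optimal rule lists are expensive to compute on large datasets. Pellegrina and Vandin [9] proposed SamRuLe, which solves the problem on a random sample whose size is set by the complexity of the class. For the class $\mathcal R_k^z$ of lists with at most $k$ rules, each a conjunction of at most $z$ out of $d$ features, they give the bounds
$$\Big\lfloor kz\log_2\frac{d}{z\sqrt[z]{k}}\Big\rfloor\le VC(\mathcal R_k^z)\le\Big\lfloor kz\log_2\frac{2ed}{z}+2\Big\rfloor. \tag{1}$$
For $z=1$ their bounds are $\lfloor k\log_2(1+d/k)\rfloor$ and $\lfloor k\log_2(2d)+2\rfloor$. In both cases they ask whether the gap can be narrowed.

For fixed $z$ the gap is $\log_2 k!\pm O(k)$. The upper bound counts ordered sequences of rules. The lower bound uses lists whose rules all predict the same label, so that their order is irrelevant. The question is therefore how much of the order can be converted into shattered instances.

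*Contributions.* We answer this question up to a constant per rule.

- We prove a new lower bound, which determines $VC(\mathcal R_k^z)$ up to an additive $O(k)$ for every fixed $z$. The upper bound in (1) has this accuracy exactly when $k=O(\log d)$. Beyond that point, the order is worth a doubly logarithmic number of instances per rule.
- We obtain the same accuracy for lists with a bounded number of label alternations. The gain per rule is the logarithm of the number of alternations, up to a threshold where it stops growing.
- We derive two consequences. Shattering $m\ge 2k$ instances with $k$ single-feature rules takes $\Theta((1+k^2/m)2^{m/k})$ features, where the previous bounds differed by a factor of order $k$. Moreover, lists of at least logarithmic length have the same VC-dimension, up to $O(k)$, as weighted votes of the same number of rules.

## 2 Related Works

Rivest [10] introduced rule lists and analyzed them by counting. Ehrenfeucht et al. [4] used the fact that a list is a linear threshold function of its conditions to bound the VC-dimension of lists of unrestricted length, a case also studied by Rudin et al. [11]. Our upper bound is a routine combination of this fact with Cover's bound [3]. The new part of this work is the matching lower bound.

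For lists of bounded length, Yıldız [14] proved a lower bound of order $k+\log(d-k)$. The strongest lower bounds we know are those of Pellegrina and Vandin [9], which come from the constructions of Littlestone [8] for monotone disjunctions and DNF formulas. They split the instances into $k$ blocks and let each rule label one block. The same construction appears in extremal set theory [6], and Ellis and Sudakov [5] proved it optimal for disjoint unions when the number of instances is a large multiple of $k$. For $k$-sparse linear classifiers, the lower bounds we know are also of the form $k\log_2(d/k)+O(k)$ (see, e.g., [1]). Theorem 4.2 shows that no construction with a bounded number of alternations can gain more than $O(k)$ over these bounds.

Our proof adapts the soft covering method of information theory, due to Wyner [13] and extended to several senders by Steinberg [12]. The random sets in Lemma A.2 are the Bernoulli designs of group testing [2]. Soft covering results typically fix the number of senders, concern most outputs, and give up a small fraction of the rate. Here the number of rules grows, every labeling must be produced, and only $O(1)$ bits per rule may be lost. The use of several literals to address a block of instances follows Littlestone [8].

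## 3 Preliminaries

We use the model of [9]. An *instance* is a vector in $\{0,1\}^d$. A *condition* is a conjunction of between $1$ and $z$ unnegated features, with $z\le d$. The number of conditions is
$$N=\sum_{i=1}^z\binom di,\qquad (d/z)^z\le N\le(ed/z)^z.$$
A *rule* $(c,p)$ consists of a condition $c$ and a prediction $p\in\{0,1\}$. A *rule list* is a sequence of rules followed by a default prediction. It labels an instance with the prediction of the first rule whose condition holds, or with the default if there is none.

A *level* is a maximal run of consecutive rules with the same prediction, not counting the default. We denote by $\mathcal R_{k,a}^z$ the lists with at most $k$ rules and at most $a$ levels. Thus $\mathcal R_{k,k}^z=\mathcal R_k^z$, while $\mathcal R_{k,1}^z$ consists of unordered rule sets.

A class *shatters* a set of instances if it produces all labelings of that set. Its *VC-dimension* is the largest size of a shattered subset of $\{0,1\}^d$, that is, the worst case over datasets with $d$ features.

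A repeated condition can always be deleted, so we assume $1\le a\le k\le N$. We define
$$B=\log_2(2N/k)\ge1.$$
Constants in asymptotic notation are absolute, unless we state that $z$ is fixed.

## 4 Complexity of Rule Lists

Our main result is the following.

**Theorem 4.1.** *For all $1\le z\le d$ and $1\le a\le k\le N$,*
$$VC(\mathcal R_{k,a}^z)=kB+k\log_2\min\{a,B\}\pm O(kz).$$

It follows from Theorems 4.2 and 4.5 below.

### 4.1 Upper bounds to the VC-dimension

**Theorem 4.2.** $VC(\mathcal R_{k,a}^z)\le k\,(B+\log_2\min\{a,B\}+6)$.

*Proof.* Suppose that $m\ge k$ instances are shattered, and let $\lambda=m/k$. Every list takes its conditions from some set $K$ of $k$ conditions. There are at most $(eN/k)^k\le2^{k(B+0.45)}$ choices of $K$. We bound in two ways the number of labelings obtained from one $K$.

First, a list without repeated conditions is determined, as a function, by the level of each condition of $K$ (or its absence), the prediction of the first level, and the default. This gives at most $4(a+1)^k$ labelings, so $\lambda\le B+\log_2a+4$.

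Second, the list $(c_1,p_1),\dots,(c_j,p_j)$ with default $p$ predicts $1$ exactly when
$$\sum_{i=1}^j(2p_i-1)3^{-i}c_i+(2p-1)3^{-j-1}>0.$$
Affine halfspaces produce at most $2\sum_{i=0}^k\binom{m-1}i\le2(em/k)^k$ labelings of $m$ points of $\mathbb R^k$ [3]. Hence $\lambda\le B+2.9+\log_2\lambda$. Since $\log_2\lambda\le\lambda/2+0.1$, we get $\lambda\le2B+6\le8B$. Substituting back gives $\lambda\le B+\log_2B+6$. ∎

### 4.2 Lower bounds to the VC-dimension

We build the shattered dataset from small components in which the whole order of the rules is exploited.

**Definition 4.3.** A *$g$-gadget* consists of a finite set $X$ and, for each *type* $i\in\{1,\dots,g\}$, a family $\mathcal F_i$ of subsets of $X$ and a prediction $p_i$, with $p_g=1$. For every labeling $y$ of $X$, there must be sets $F_i\in\mathcal F_i$ and an ordering of the types such that:

- the ordering starts with a type predicting $1$ and ends with type $g$;
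- the rules "if $x\in F_i$ predict $p_i$", in this order and with default $0$, produce $y$.

The *size* of the gadget is $\sum_i|\mathcal F_i|$.

If the ordering were the same for all $y$, a gadget of size $2^\ell$ would satisfy $2^{|X|}\le(2^\ell/g)^g$, that is, $|X|\le g(\ell-\log_2g)$. The next theorem replaces $\log_2 g$ by a constant.

**Theorem 4.4.** *There is an absolute constant $C\ge7$ such that, for every $g\ge1$, there are an integer $0\le\ell\le Cg$ and a $g$-gadget of size at most $2^\ell$ with $|X|\ge g(\ell-C)$.*

The proof is in the Appendix, and its idea is as follows. We draw random sets so that, under each alternating order, the resulting labeling is exactly uniform. On a small part of $X$, rules with opposite predictions overlap, and different orders give different labelings. On this part the early rules have more influence than the late ones. The rest of $X$ can be covered in many ways, which absorbs the imbalance. Janson's inequality then shows that a sparse random selection of sets still produces every labeling.

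We now combine gadgets to handle all values of the parameters.

**Theorem 4.5.** $VC(\mathcal R_{k,a}^z)\ge k\,(B+\log_2\min\{a,B\}-4Cz)$.

*Proof.* If $B<2Cz$ the bound is negative, so assume $B\ge2Cz$.

*Parameters.* Let $g=\min\{a,\lfloor B/(2Cz)\rfloor\}\ge1$ and $u=\lceil k/g\rceil\le2k/g$. Write $k=g_1+\dots+g_u$ with $1\le g_j\le g$. For each $j$, take a $g_j$-gadget from Theorem 4.4, with set $X_j$ and parameter $\ell_j\le Cg$. Put
$$b=\lfloor\log_2(d/(2z))\rfloor,\qquad\kappa=\lceil\log_2u\rceil.$$
From $N\le(ed/z)^z$ we have $zb\ge\log_2N-4z$. Also $\kappa\le\log_2(k/g)+2$. Therefore
$$zb-\kappa\ge B+\log_2g-7z\ge B/2. \tag{2}$$
Since $\ell_j\le B/(2z)$, it follows that $\ell_j\le b$ and $\ell_j+\kappa\le zb$.

*Features.* We use $2z2^b\le d$ features, indexed by triples in $\{0,1\}\times\{1,\dots,z\}\times\{0,1\}^b$. A *word* is a string $w=w_1\cdots w_z$ of $z$ blocks of $b$ bits. For $p\in\{0,1\}$, let $c_{p,w}$ be the conjunction of the features $(p,1,w_1),\dots,(p,z,w_z)$.

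A *box* is a possibly empty set of words of the form $W_1\times\dots\times W_z$. Any two boxes $W^0,W^1$ define an instance, in which feature $(p,t,v)$ equals $1$ when $v\in W^p_t$. This instance satisfies $c_{p,w}$ exactly when $w\in W^p$.

For gadget $j$, call the first $\ell_j$ bits of a word its *name*, the last $\kappa$ bits its *address*, and the remaining bits its *payload*. Give distinct addresses to the gadgets, and distinct names to the pairs $(i,F)$ with $F\in\mathcal F_i$ in gadget $j$. The name lies within the first block. Hence an arbitrary constraint on the name, together with prescribed values for some other bits, defines a box.

*Instances.* For each $j$ we create the following instances. All their boxes contain only words with the address of gadget $j$.

1. For each $x\in X_j$, an instance in which $W^0$ and $W^1$ both consist of the words naming a pair $(i,F)$ with $x\in F$.
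2. For each type $i$ with $p_i=1$ and each payload position $t$, an instance $(j,i,t)$. Here $W^1$ consists of the words whose name has type $i$ and whose payload bit $t$ is $1$, and $W^0$ is empty.
3. For each type $i$ with $p_i=0$ and each payload position $t$, an instance $(j,i,t)$. Here $W^0$ consists of the words whose name has type $i$ and whose payload bit $t$ is $1$. The box $W^1$ consists of the words whose name has the last type $g_j$.

*Shattering.* Fix labels for all these instances. In gadget $j$, choose sets $F_i$ and an ordering that produce the labels on $X_j$. For type $i$ use the rule $(c_{p_i,w},p_i)$, where $w$ has the name of $(i,F_i)$ and the address of gadget $j$. Its payload bit $t$ is $1$ exactly when $(j,i,t)$ has label $p_i$. The default is $0$.

Instances of the first kind are labeled correctly by Definition 4.3. An instance of the second kind satisfies only rule $i$ if its label is $1$, and no rule otherwise. An instance of the third kind satisfies the last rule, which predicts $1$. The only other rule it can satisfy is rule $i$, and it does so exactly when its label is $0$.

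The rules of one gadget never hold on the instances of another. Each gadget's list has at most $g$ levels, the first of which predicts $1$. Merging the lists level by level gives a correct list with $k$ rules and at most $g\le a$ levels. Hence the instances are shattered, and in particular they are distinct.

*Counting.* By (2), the number of instances is
$$\sum_j\big(|X_j|+g_j(zb-\kappa-\ell_j)\big)\ge k(zb-\kappa-C)\ge k(B+\log_2g-7z-C).$$
The statement follows from $g\ge\min\{a,B\}/(4Cz)$ and $7z+C+\log_2(4Cz)\le4Cz$. ∎

## 5 Consequences

### 5.1 Comparison to previous bounds

Fix $z$. Up to an additive $O(k)$, the bounds compare as follows.

| Quantity | Value |
|---|---|
| Lower bound in (1) | $kB$ |
| $VC(\mathcal R_k^z)$, by Theorem 4.1 | $kB+k\log_2\min\{k,B\}$ |
| Upper bound in (1) | $kB+k\log_2k$ |

The upper bound is within $O(k)$ of the true value exactly when $k=O(B)$, that is, when $k=O(\log d)$. The lower bound falls short by an unbounded amount per rule whenever $k$ and $N/k$ both grow. For example, with $z=1$ and $d=k^2$, the previous bounds are $k\log_2k$ and $2k\log_2k$, up to $O(k)$. The true value is $k\log_2k+k\log_2\log_2k\pm O(k)$.

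### 5.2 Comparison to linear models

Let $\mathcal L_k^z$ be the class of classifiers $\mathbb 1[\beta_0+\sum_{i=1}^k\beta_ic_i>0]$, with real weights $\beta_i$ and conditions $c_i$.

**Corollary 5.1.** *If $k\ge B$, then $VC(\mathcal L_k^z)=kB+k\log_2B\pm O(kz)$. For $\log_2(2d/k)\le k\le d$, the affine halfspaces that depend on at most $k$ coordinates have VC-dimension*
$$k\log_2(d/k)+k\log_2\log_2(2d/k)\pm O(k),$$
*both on $\{0,1\}^d$ and on $\mathbb R^d$.*

*Proof.* The second count in the proof of Theorem 4.2 applies to these classes without change. That proof also shows $\mathcal R_k^z\subseteq\mathcal L_k^z$, so Theorem 4.5 gives the lower bound. ∎

In this range, real weights and real inputs add only $O(k)$ to what ordering achieves on binary data.

### 5.3 Impact of the number of features

**Corollary 5.2.** *For $m\ge2k$, the least $d$ for which $\mathcal R_k^1$ shatters $m$ instances is $\Theta((1+k^2/m)2^{m/k})$.*

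*Proof.* These lists are halfspaces in $\mathbb R^d$, so $d\ge m-1\ge k$ is necessary. For $u\ge1$ let $\psi(u)=u\min\{k,\log_2(2u)\}$. Theorem 4.1 states that $VC(\mathcal R_k^1)/k=\log_2\psi(d/k)\pm O(1)$.

Let $\lambda=m/k$ and $u^*=2^\lambda/\min\{k,\lambda\}$. Then $\lambda/2\le\log_2(2u^*)\le2\lambda$, so $\psi(u^*)=\Theta(2^\lambda)$. Since $\psi(cu)\ge c\psi(u)$ for $c\ge1$, the least $d$ is $\Theta(ku^*)$. ∎

## 6 Conclusions

We determined the VC-dimension of rule lists up to a constant per rule, for conjunctions of any fixed length. The order of the rules counts in full for lists of logarithmic length. For longer lists it is worth $\log_2\log_2(2N/k)$ instances per rule.

Our constants are large, so the result does not sharpen the numerical bounds for the small parameters used in the experiments of [9]. Also, the error $O(kz)$ hides the second-order term once $z$ reaches the order of $\log\min\{a,B\}$. It would be interesting to find explicit gadgets with small constants.

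## References

[1] F. Abramovich and V. Grinshtein. High-dimensional classification by sparse logistic regression. *IEEE Trans. Inf. Theory* 65, 2019.

[2] M. Aldridge, O. Johnson, and J. Scarlett. Group testing: an information theory perspective. *Found. Trends Commun. Inf. Theory* 15, 2019.

[3] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* EC-14, 1965.

[4] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Inf. Comput.* 82, 1989.

[5] D. Ellis and B. Sudakov. Generating all subsets of a finite set with disjoint unions. arXiv:1010.4877, 2010.

[6] Y. Frein, B. Lévêque, and A. Sebő. Generating all sets with bounded unions. *Combin. Probab. Comput.* 17, 2008.

[7] S. Janson, T. Łuczak, and A. Ruciński. *Random Graphs*. Wiley, 2000.

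[8] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Mach. Learn.* 2, 1988.

[9] L. Pellegrina and F. Vandin. Scalable rule lists learning with sampling. *KDD*, 2024. arXiv:2406.12803.

[10] R. L. Rivest. Learning decision lists. *Mach. Learn.* 2, 1987.

[11] C. Rudin, B. Letham, and D. Madigan. Learning theory analysis for association rules and sequential event prediction. *JMLR* 14, 2013.

[12] Y. Steinberg. Resolvability theory for the multiple-access channel. *IEEE Trans. Inf. Theory* 44, 1998.

[13] A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory* 21, 1975.

[14] O. T. Yıldız. VC-dimension of rule sets. *ICPR*, 2014.

## A Appendix

This Appendix proves Theorem 4.4. Throughout, $r$ is an integer larger than a sufficiently large absolute constant, and
$$A=5000,\qquad n=Ar^2,\qquad L=(A+1)r,\qquad q=1-2^{-1/r}.$$
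Note that $1/(2r)\le q\le1/r$. We use Janson's inequality in the following form.

**Theorem A.1** (Theorem 2.14 of [7]). *Keep the elements of a finite set independently, with arbitrary probabilities. Let $\mathcal G$ be a family of nonempty subsets, and let $\mu>0$ be the expected number of its members that are kept entirely. Let $\Delta$ be the sum of $\Pr(H\cup H'\text{ is kept})$ over ordered pairs of intersecting members $H,H'\in\mathcal G$, including $H=H'$. Then the probability that no member is kept entirely is at most $\exp(-\mu^2/(2\Delta))$.*

### A.1 Random unions and random lists

The first lemma concerns a random cover of a given set. It shows that a proper part of the cover reveals less than its proportional share of the $n$ bits of the union.

**Lemma A.2.** *Let $U_1,\dots,U_r$ be independent random subsets of an $n$-element set, each containing every element independently with probability $q$. Let $Y$ be a subset with $|Y|\ge n/4$, and let $E$ be the event $\bigcup_iU_i=Y$. Conditioned on $E$, the following both hold with probability at least $0.9$.*

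*(a) For every $S\subseteq\{1,\dots,r\}$, with $h=\min\{|S|,r-|S|\}$ and $U_S=(U_i)_{i\in S}$,*
$$\Pr(E\mid U_S)\le2^{-(r-|S|)Ar}e^{-50hr}.$$

*(b) Every $U_i$ has at least $Ar/16$ elements that lie in no other $U_j$.*

*Proof.* Consider one element. Let $\xi_1,\dots,\xi_r$ be its membership bits and let $\eta$ be their OR, which is an unbiased bit. In particular $\Pr(E)=2^{-n}$, and (a) holds with equality when $h=0$.

Fix $S$ with $h\ge1$, and let $t=|S|/r$ and $w=2^{t/2}$. For $v\in\{0,1\}$ define
$$Z_v=2\Pr(\eta=v\mid\xi_S),\qquad M_v=\mathbb E\big[\sqrt{Z_v}\mid\eta=v\big]=\mathbb E\big[Z_v^{3/2}\big].$$
The variable $Z_0$ equals $2^t$ with probability $2^{-t}$, and is $0$ otherwise. Thus $M_0=w$ and $\mathbb E(Z_0-1)^2=w^2-1$. Moreover, $Z_1=2-Z_0$.

The power series of $(1+u)^{3/2}+(1-u)^{3/2}$ has only even powers, all with nonnegative coefficients. This function is therefore at most $2+2(\sqrt2-1)u^2$ on $[-1,1]$. Taking $u=Z_0-1$ gives
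$$M_1\le2+2(\sqrt2-1)(w^2-1)-w=w-2(\sqrt2-1)(w-1)(\sqrt2-w).$$
We have $w-1\ge t(\ln2)/2$ and $\sqrt2-w\ge w(1-t)(\ln2)/2$. Hence
$$M_1\le w\big(1-t(1-t)/11\big)\le w\,e^{-h/(22r)}.$$

The elements remain independent after conditioning on $E$, so
$$\mathbb E\Big[\sqrt{2^n\Pr(E\mid U_S)}\ \Big|\ E\Big]=M_0^{n-|Y|}M_1^{|Y|}\le2^{tn/2}e^{-Ahr/88}\le2^{tn/2}e^{-56hr}.$$
If (a) fails for $S$, the square root exceeds $2^{tn/2}e^{-25hr}$. By Markov's inequality this has conditional probability at most $e^{-31hr}$. The sum over all $S$ is at most $\sum_{h\ge1}2r^he^{-31hr}=o(1)$.

For (b), an element of $Y$ lies only in $U_i$ with conditional probability $2q(1-q)^{r-1}\ge1/(2r)$. The number of such elements is binomial with mean at least $Ar/8$. By the Chernoff bound, (b) fails with probability at most $re^{-Ar/64}=o(1)$. ∎

We now turn to overlapping rules with opposite predictions. The *positive* types $T^+=\{1,\dots,r\}$ predict $1$, and the *negative* types $T^-=\{r+1,\dots,2r\}$ predict $0$. Let $T=T^+\cup T^-$.

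An *order* $\pi$ assigns the ranks $1,\dots,r$ bijectively to $T^+$, and also to $T^-$. The types are listed by increasing rank, with the positive type first within each rank. The set $\Pi$ of orders has $(r!)^2$ elements.

Let $(\xi_i)_{i\in T}$ be independent bits, with mean $q_+$ on $T^+$ and mean $q_-=3/r$ on $T^-$. We say that type $i$ *fires* if $\xi_i=1$. Let $\phi_\pi=1$ if some type fires and the first to do so under $\pi$ is positive, and let $\phi_\pi=-1$ otherwise. For $S\subseteq T$ define
$$V_{\pi,S}=\mathbb E\big[\mathbb E[\phi_\pi\mid\xi_S]^2\big].$$

**Lemma A.3.** *There is $q_+\in[3/r,3.1/r]$ such that, for all $\pi,\pi'\in\Pi$ and $S,S'\subseteq T$:*

*(i) $\mathbb E\phi_\pi=0$;*

*(ii) $V_{\pi,T^+}\le0.4$ and $V_{\pi,T^-}\le0.4$;*

*(iii) $V_{\pi,S}\le V_{\pi,S'}+13|S\setminus S'|/r$;*

*(iv) $\Pr(\phi_\pi\ne\phi_{\pi'})\ge0.004\,r^{-2}\sum_{i\in T}|\pi(i)-\pi'(i)|$.*

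*Proof.* Write $q_+=\alpha/r$. The limits below, as $r\to\infty$, are uniform in $\alpha\in[3,3.1]$.

(i) For every order,
$$\Pr(\phi_\pi=1)=\sum_{i=1}^rq_+\big((1-q_+)(1-q_-)\big)^{i-1}\to\frac{\alpha}{\alpha+3}(1-e^{-\alpha-3}).$$
The limit is below $1/2$ at $\alpha=3$ and above $1/2$ at $\alpha=3.1$. By continuity, for large $r$ some $\alpha$ makes the probability exactly $1/2$.

(ii) The variable $\Pr(\phi_\pi=1\mid\xi_{T^+})$ equals $(1-q_-)^{i-1}$ if the first positive type to fire has rank $i$, and equals $0$ if none fires. Its second moment tends to
$$\frac{\alpha}{\alpha+6}(1-e^{-\alpha-6})<0.341.$$
The variable $\Pr(\phi_\pi=-1\mid\xi_{T^-})$ equals $(1-q_+)^i$ if the first negative type to fire has rank $i$, and equals $(1-q_+)^r$ if none fires. Its second moment tends to
$$\frac3{3+2\alpha}(1-e^{-3-2\alpha})+e^{-3-2\alpha}<0.341.$$
For large $r$ both second moments are at most $0.35$. Both variables have mean $1/2$, so the two values of $V$ are at most $4\cdot0.35-1=0.4$.

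(iii) Expand $\phi_\pi$ in the orthonormal basis of products of the standardized bits, with coefficients $\hat\phi(J)$ for $J\subseteq T$. Then $V_{\pi,S}=\sum_{J\subseteq S}\hat\phi(J)^2$, and
$$\sum_{J\ni i}\hat\phi(J)^2=\mathbb E\operatorname{Var}(\phi_\pi\mid\xi_{T\setminus\{i\}})\le4\,\mathbb E\xi_i\le13/r.$$
Every $J\subseteq S$ that is not contained in $S'$ has an element in $S\setminus S'$, which gives the claim.

(iv) Call a pair of types with opposite predictions *inverted* if $\pi$ and $\pi'$ order it differently. Type $i$ belongs to at least $|\pi(i)-\pi'(i)|$ inverted pairs, so there are at least $\frac12\sum_i|\pi(i)-\pi'(i)|$ of them. If exactly the two types of an inverted pair fire, then $\phi_\pi\ne\phi_{\pi'}$. These events are disjoint, and each has probability at least $9e^{-7}/r^2\ge0.008/r^2$. ∎

### A.2 Lists that produce a given labeling

Let $X$ be the disjoint union of $X^+$, $X^-$ and $X^0$, with $|X^+|=|X^-|=n$ and $|X^0|=2r^2$. Then $m=|X|=2rL$.

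Draw a tuple $F=(F_i)_{i\in T}$ of subsets of $X$, with all memberships independent and with the following probabilities.

| | $x\in X^+$ | $x\in X^-$ | $x\in X^0$ |
|---|---|---|---|
| $i\in T^+$ | $q$ | $0$ | $q_+$ |
| $i\in T^-$ | $0$ | $q$ | $q_-$ |

Let $\nu_i$ be the law of $F_i$, and let $\nu=\prod_i\nu_i$. We only consider tuples in the support of $\nu$.

A tuple $F$ and an order $\pi$ define a list: the $2r$ rules in the order $\pi$, then the rule "if $x\in X^-$ predict $1$", then the default $0$. On $X^+$ the list predicts $1$ exactly on the union of the positive sets. On $X^-$ it predicts $0$ exactly on the union of the negative sets. On $X^0$ it follows $\phi_\pi$.

Call a labeling *regular* if it has at least $n/4$ ones on $X^+$ and at least $n/4$ zeros on $X^-$. Fix a regular labeling $y$, and let $E_\pi$ be the set of tuples that produce $y$ under $\pi$. The predicted labels are independent and unbiased, so
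$$\nu(E_\pi)=2^{-m}.$$

For $S\subseteq T$, the probability $\nu(E_\pi\mid F_S)$ is a product $Q^+_SQ^-_SQ^0_{\pi,S}$, with one factor for each part of $X$. For both $v\in\{-1,1\}$ we have
$$\mathbb E\big[2\Pr(\phi_\pi=v\mid\xi_S)\ \big|\ \phi_\pi=v\big]=\mathbb E\big[(1+v\,\mathbb E[\phi_\pi\mid\xi_S])^2\big]=1+V_{\pi,S}.$$
Multiply over the elements of $X^0$, apply Markov's inequality, and take a union bound over the $4^r$ sets $S$. Conditioned on $E_\pi$, with probability at least $3/4$,
$$Q^0_{\pi,S}\le4^{r+1}\,2^{-2r^2}(1+V_{\pi,S})^{2r^2}\quad\text{for all }S\subseteq T. \tag{3}$$

Let $G_\pi\subseteq E_\pi$ consist of the tuples that satisfy (3) and for which (a) and (b) of Lemma A.2 hold, both for the positive sets on $X^+$ and for the negative sets on $X^-$. Then $\nu(G_\pi)\ge2^{-m}/2$. Define
$$G=\bigcup_{\pi\in\Pi}G_\pi.$$
The next lemma shows that the sets $G_\pi$ overlap little. This is where the order of the rules is gained.

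**Lemma A.4.** $\nu(G)\ge|\Pi|\,2^{-m}\,300^{-2r}$.

*Proof.* The order matters only on $X^0$. Since $\phi_\pi$ and $\phi_{\pi'}$ are unbiased, conditioning on the value of one does not change the probability that they differ. By Lemma A.3(iv),
$$\nu(E_{\pi'}\mid E_\pi)=\big(1-\Pr(\phi_\pi\ne\phi_{\pi'})\big)^{2r^2}\le\prod_{i\in T}e^{-0.008|\pi(i)-\pi'(i)|}.$$
The sum over $\pi'$ is at most $\big(\sum_{u\in\mathbb Z}e^{-0.008|u|}\big)^{2r}\le251^{2r}$. By the Cauchy–Schwarz inequality,
$$\nu(G)\ge\frac{\big(\sum_\pi\nu(G_\pi)\big)^2}{\sum_{\pi,\pi'}\nu(E_\pi\cap E_{\pi'})}\ge\frac{|\Pi|\,2^{-m}}{4\cdot251^{2r}},$$
which implies the statement for large $r$. ∎

**Lemma A.5.** *Let $F\in G_\pi$, and let $S\subseteq T$ have size $j$, with $0<j<2r$. Then*
$$\nu(E_\pi\mid F_S)\le2^{-(2r-j)L}e^{-\sigma_j},\qquad\text{where }\ \sigma_j=\min\{20jr,\ 20(2r-j)r,\ r^2/100\}.$$

*Proof.* Among $\emptyset$, $T^+$, $T^-$ and $T$, choose a set $S'$ that minimizes $h=|S\triangle S'|$. Applying Lemma A.2(a) on $X^+$ and on $X^-$ gives
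$$Q_S^+Q_S^-\le2^{-(2r-j)Ar}e^{-50hr}.$$

Let $\chi=1$ if $S'\in\{T^+,T^-\}$, and let $\chi=0$ otherwise. We have $V_{\pi,\emptyset}=0$ and $V_{\pi,T}=1$. Together with Lemma A.3(ii) and $1.4^2\le2e^{-1/50}$, this gives
$$(1+V_{\pi,S'})^{2r^2}\le2^{r|S'|}e^{-\chi r^2/50}\le2^{rj}e^{hr-\chi r^2/50}.$$
By Lemma A.3(iii), replacing $S'$ with $S$ on the left costs a factor of at most $e^{26hr}$. From (3) and $4^{r+1}\le e^{2r}$ we obtain
$$Q^0_{\pi,S}\le2^{-(2r-j)r}\exp(2r+27hr-\chi r^2/50).$$
Multiplying the bounds,
$$\nu(E_\pi\mid F_S)\le2^{-(2r-j)L}\exp(2r-23hr-\chi r^2/50).$$

If $\chi=0$, then $h\in\{j,2r-j\}$ is at least $1$, and the exponent is at most $-20hr$. If $\chi=1$, the exponent is at most $-r^2/100$. ∎

### A.3 Proof of Theorem 4.4

For $g$ below any fixed constant, take $X=\emptyset$, $\mathcal F_i=\{\emptyset\}$, $p_i=1$ and $\ell=\lceil\log_2g\rceil$. This satisfies the statement if $C$ is large enough.

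For larger $g$, let $r=\lfloor(g-1)/2\rfloor$, and use the set $X$ and the types $T$ defined above. Put $X^-$ in the family of the last type $g$. If $g$ is even, the spare type $2r+1$ has family $\{\emptyset\}$, predicts $1$, and is placed just before type $g$.

*Regular labelings.* Let $D=4000\cdot2^L/r$. For each $i\in T$ and $H\subseteq X$, independently keep the pair $(i,H)$ with probability $\min\{1,D\nu_i(H)\}$. If it is kept, put $H$ in $\mathcal F_i$.

Fix a regular labeling $y$, and let $G$ be as in Section A.2. We view each tuple of $G$ as a set of $2r$ pairs, and we show that with very high probability one of them is kept entirely.

For $F\in G$, property (b) gives $\nu_i(F_i)\le r^{-Ar/16}\le1/D$. So each of its pairs is kept with probability exactly $D\nu_i(F_i)$. By Lemma A.4 and $|\Pi|\ge(r/e)^{2r}$,
$$\mu=D^{2r}\nu(G)\ge\Big(\frac{4000}{300e}\Big)^{2r}\ge16^r.$$
Group the pairs of tuples by the set $S$ of types on which they agree. This gives
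$$\Delta\le\sum_{S\ne\emptyset}\ \sum_{F\in G}D^{2r}\nu(F)\cdot D^{2r-|S|}\nu(G\mid F_S)\le\mu^2\sum_{S\ne\emptyset}\rho_S,$$
where
$$\rho_S=\frac{D^{2r-|S|}}{\mu}\max_{F\in G}\nu(G\mid F_S).$$
We claim that $\rho_S\le16^{-r}$ for every nonempty $S$. Let $j=|S|$.

Suppose first that $j>2r-\sqrt r$, and fix $F\in G$. By (b), at least $(2r-j)Ar/16$ elements of $X^+\cup X^-$ are covered by $F$ but not by $F_S$. Every tuple of $G$ that extends $F_S$ must cover them with its remaining $2r-j$ sets. Under $\nu$, this happens independently for each element, with probability at most $\sqrt r\,q\le r^{-1/2}$. Therefore, for large $r$,
$$\nu(G\mid F_S)\le r^{-(2r-j)Ar/32}\le D^{-(2r-j)},$$
and $\rho_S\le1/\mu\le16^{-r}$. This includes the case $S=T$.

Suppose now that $1\le j\le2r-\sqrt r$. For each $\pi$, either no tuple of $G_\pi$ extends $F_S$, or Lemma A.5 bounds $\nu(G_\pi\mid F_S)$. Thus $\nu(G\mid F_S)\le|\Pi|\,2^{-(2r-j)L}e^{-\sigma_j}$. By Lemma A.4,
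$$\rho_S\le300^{2r}(2^L/D)^je^{-\sigma_j}\le300^{2r}r^je^{-\sigma_j}.$$
Since $2\ln1200<15$, it suffices to check that $\sigma_j\ge15r+j\ln r$. The term $20jr$ satisfies this for all $j\ge1$. The other two terms of $\sigma_j$ are at least $20r^{3/2}$ and $r^2/100$, and both exceed $15r+2r\ln r$ for large $r$. This proves the claim.

There are fewer than $4^r$ nonempty sets $S$, so $\Delta/\mu^2\le4^{-r}$. By Theorem A.1, the labeling $y$ fails to be produced with probability at most $\exp(-4^r/2)$. There are $2^m=2^{O(r^2)}$ labelings, so all the regular ones are produced with probability $1-o(1)$.

The expected number of kept pairs is at most $2rD=8000\cdot2^L$. By Markov's inequality, some outcome keeps at most $16000\cdot2^L$ pairs and produces all regular labelings. We fix such an outcome.

*Other labelings.* Suppose that $y$ has fewer than $n/4$ ones on $X^+$. On $X^+$, give cost $2$ to the label $1$ and cost $\log_2(4/3)$ to the label $0$. Elsewhere, give cost $1$ to both labels. The total cost of $y$ is at most
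$$m-0.18n=2rs,\qquad\text{where }s=L-450r.$$

Fix a linear order on $X$, and scan $X$ in this order. Close an interval as soon as its cost reaches $s$, doing so at most $2r-1$ times. This splits $X$ into consecutive, possibly empty intervals $I_1,\dots,I_{2r}$, each of cost at most $s+2$.

For $i\in T^+$, let $F_i$ be the set of ones of $y$ in $I_i$. For $i\in T^-$, let $F_i$ be the set of zeros of $y$ in $I_i$. Let $F_g$ be the suffix $I_{r+1}\cup\dots\cup I_{2r}$. Under any order in $\Pi$, these sets produce $y$.

The quantities $2^{-\text{cost}}$ sum to $1$ over the labelings of an interval. Hence each of the at most $m^2$ intervals has at most $2^{s+2}$ labelings of cost at most $s+2$. Labelings with fewer than $n/4$ zeros on $X^-$ are treated in the same way, giving cost $2$ to the label $0$ and cost $\log_2(4/3)$ to the label $1$ on $X^-$.

We add all the sets that can arise in this way to their families. Including the suffixes, the set $X^-$ and the spare type, this contributes at most
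$$4rm^22^{s+2}+m+3\le2^L$$
to the size.

*Conclusion.* We have built a $g$-gadget of size at most $16001\cdot2^L\le2^\ell$, with $\ell=L+14$. Since $L\le2501g$, we have $\ell\le2515g$ and
$$|X|=2rL\ge(g-2)L\ge g(\ell-5016).$$
Taking $C$ large enough proves the theorem. ∎
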